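\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Ind}{\mathbf 1}
\newcommand{\phin}{\varphi_{\mathrm{in}}}
\newcommand{\phout}{\varphi_{\mathrm{out}}}
\newcommand{\pbar}{\bar\varphi}
\newcommand{\lbar}{\bar\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\q}{\mathsf q}
\DeclareMathOperator{\ov}{ov}
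\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Str}{Str}
\setlist{itemsep=2pt,topsep=4pt}

\title{\textbf{The sharp weak-signal threshold for community recovery\\
in the weight-dependent random connection model\\ with $\gamma>1/2$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bernard and Lachièze-Rey showed that two communities can be recovered in the
weight-dependent random connection model with preferential attachment kernel, in
dimension $d\geq2$, when the signal is fixed and the intensity $\lambda$ is large.
We determine how far the signal can be weakened when the attachment parameter
$\gamma$ lies in $(1/2,1)$. The profiles are nonincreasing, integrable and
assortative, and satisfy a tail condition for which bounded support is enough.
Their difference is multiplied by $\eps$. With $\theta=\gamma/(1-\gamma)$, the
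threshold for weak recovery with known ages and parameters satisfies
\[
\eps_c(\lambda)^2\sim C\,\lambda^{-\theta}(\log\lambda)^{1-\theta}
\qquad(\lambda\to\infty)
\]
in every dimension $d\geq1$, with an explicit constant $C$. Thus (i) below this
value the overlap of every estimator tends to zero, and (ii) above it some estimator
has a positive, though very small, overlap. The volume tends to infinity before the
intensity. The threshold is polynomially smaller than the Kesten--Stigum scale
$1/\lambda$. The exact constant in (i) comes from an adaptive form of information
percolation, which treats all the observations between a vertex and a cluster of
younger vertices as one channel.
\end{abstract}

{\bf Keywords:} community detection, random connection models, preferential
attachment, information percolation, sharp threshold

\section{Introduction}

When two communities connect in almost the same way, a single edge says very little
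about its endpoints, and recovery depends on how many weak observations can be
combined. Vertices of very large degree help, because each of them takes part in
many observations. Geometry works against this, because such vertices tend to lie
far from each other. We compute the balance between these two effects in a spatial
model with power-law degrees.

Let $\eps$ be the relative contrast between the two connection probabilities. In the
stochastic block model with two symmetric communities and mean degree of order
$\lambda$, weak recovery starts at the Kesten--Stigum threshold, where $\eps^2$ is of
order $1/\lambda$ \cite{abbe-sbm}. With heterogeneous degrees the threshold involves
the second moment of the weights \cite{gulikers}, and it formally vanishes when this
moment is infinite. The weight-dependent random connection model (WDRCM) with
preferential attachment kernel \cite{gracar2019} has degree exponent $1+1/\gamma$,
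which lies in $(2,3)$ when $\gamma>1/2$. We shall see that, for light-tailed profiles,
its threshold is then neither of order $1/\lambda$ nor zero.

Building on the Euclidean results of Abbe, Baccelli and Sankararaman \cite{abs},
Bernard and Lachièze-Rey \cite{blr} proved recovery in the WDRCM for $d\geq2$, a fixed
signal and large $\lambda$. They leave open the optimal threshold and the behaviour
as the signal vanishes \cite[Remark~5.2]{blr}. The error exponent of their pair test
is of order $\lambda\eps^4$ \cite[Propositions~4.3--4.4]{blr}, so their analysis stops
at $\eps^2\approx\lambda^{-1/2}$. In the other direction, one can combine the
information-percolation bound of Polyanskiy and Wu \cite{pw}, see also Abbe and
Boix-Adserà \cite{ab}, with the subcritical estimate of Gracar, Lüchtrath and Mörters
\cite[Remark~(i) after Theorem~1.1]{glm}. For light-tailed profiles this excludes
recovery when $\eps^2\leq\lambda^{-\theta-o(1)}$, where $\theta=\gamma/(1-\gamma)>1$.

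We close this gap by answering two questions.
\begin{itemize}
\item \emph{Impossibility.} Below which signal does every estimator fail, even one
that knows the ages and the parameters?
\item \emph{Recovery.} Can this signal be reached, and is the condition $d\geq2$ needed?
\end{itemize}
For $\gamma>1/2$ and under a tail condition, the two answers agree up to a factor
$1+o(1)$ in every dimension $d\geq1$ (Theorem~\ref{th:main}).

We now describe the proofs. Information percolation replaces each edge by an
observation that either reveals the product of two labels or reveals nothing. Weak
edges of total signal-to-noise ratio $s$ then reveal a sign with probability about
$1-e^{-s}$. This is too generous for an exact constant, since together they form a
Gaussian observation, which is worth only some $\q(s)<1-e^{-s}$. We therefore insert
the vertices from the youngest to the oldest, and replace all the edges between a new
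vertex and an existing cluster at once. The resulting clusters are not those of a
percolation model with independent edges. A tangent-line bound on $-\log(1-\q)$
nevertheless provides a notion of open path that passes to subpaths. We can then
split paths at their oldest interior vertex, following \cite{glm}.

For recovery, suppose that relative labels can be estimated between an old vertex and
younger ones up to a certain effective distance. Multiplying these estimates along
chains, as in broadcasting on trees \cite{ekps}, equips a vertex $Y$ with a large tree
of partly labelled younger vertices. An older vertex $X$ compares itself with $Y$
through its edges to this tree. This extends the use of young connectors between
old vertices in \cite{jm,glm}. Above the threshold, each round increases the range of
the comparisons by a fixed factor. We finally align the comparisons on a graph of
dyadic cubes of all sizes. This last step adapts the Peierls argument on the binary
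hyperbolic tiling by which Gracar and Lees \cite{gl} prove percolation on the line.

Section~\ref{sec:model} states the result, Section~\ref{sec:lower} proves
impossibility and Section~\ref{sec:upper} constructs the estimator.
Appendix~\ref{app} contains a law of large numbers for the trees.

\section{Model and main result}\label{sec:model}

\subsection{Marked process and weakened signal}
We use the notation of \cite{blr}, with their density parameter $\beta$ normalised to
$1$. The vertices $X=(x,u)$ form a Poisson process $\bar\eta$ on $\R^d\times(0,1]$ of
intensity $\lambda\dd x\dd u$. The mark $u$ is called the age, and a vertex is
\emph{older} than another if its mark is \emph{smaller}. Vertices carry independent
uniform labels $\sigma_X\in\{-1,+1\}$. For $X=(x,s)$ and $Y=(y,t)$, put
\[
\kappa_{XY}=(s\wedge t)^\gamma(s\vee t)^{1-\gamma}|x-y|^d .
\]
Throughout, $\gamma\in(1/2,1)$, $\omega_d$ is the volume of the unit ball, and
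\[
\theta=\frac{\gamma}{1-\gamma}>1,\qquad
\lbar=\frac{\lambda\omega_d}{1-\gamma},\qquad L=\log\lambda .
\]

Fix nonincreasing profiles $\phin,\phout:(0,\infty)\to[0,1]$, and let
$\psi=\phin-\phout$ and $\pbar=(\phin+\phout)/2$. Given the vertices and labels, edges
are independent with
\begin{equation}\label{eq:model}
\Prob(X\sim Y\mid\bar\eta,\sigma)
=\pbar(\kappa_{XY})+\tfrac\eps2\,\psi(\kappa_{XY})\,\sigma_X\sigma_Y,
\qquad\eps\in(0,1].
\end{equation}
The model of \cite{blr} is the case $\eps=1$, and the degree distribution does not
depend on $\eps$. The information in one pair is measured by
\[
\chi=\frac{\psi^2}{4\pbar(1-\pbar)},\qquad\text{with $\chi=0$ where $\psi=0$}.
\]
We make three assumptions, of which the first two are those of \cite{blr}.
\begin{description}
\item[(A0)] $\pbar$ is integrable on $(0,\infty)$.
\item[(H)] $\psi\geq0$, and $\psi>0$ on a set of positive measure.
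\item[(T)] $\chi(t)=O(t^{-\alpha})$ as $t\to\infty$, for some $\alpha>\theta$.
\end{description}
Since $\psi/2\leq\pbar\wedge(1-\pbar)$, we have $\chi\leq\psi\leq1$. Hence (T) holds for
profiles of bounded support or of exponential decay. By monotonicity of the profiles,
$\psi$ and $\chi$ have countably many discontinuities. In particular, $\psi$ is bounded
below by a positive constant on some interval.

\subsection{Observations and weak recovery}
Let $B_n$ be the centred cube of volume $n$, and $N_n$ the number of vertices in it. An
estimator $\hat\sigma$ sees the positions and ages of these vertices and the edges
between them. It knows all the parameters and may be randomised. Its overlap is
$\ov_n=N_n^{-1}|\sum_X\sigma_X\hat\sigma_X|$.

\begin{definition}[Weak recovery]
Weak recovery is possible at $(\lambda,\eps)$ if some sequence of estimators satisfies
$\Prob(\ov_n\geq c)\to1$ as $n\to\infty$, for some $c>0$. We write $\eps_c(\lambda)$ for
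the infimum of such $\eps$.
\end{definition}

The problem is monotone in $\eps$. Indeed, for $\eps'<\eps$, an observer obtains the model
with parameter $\eps'$ by selecting each pair with probability $1-\eps'/\eps$ and
redrawing its edge according to $\pbar$.

\subsection{Main result}
Define
\[
M=\int_0^\infty t^{\theta-1}\chi(t)\dd t,\qquad
J=\Gamma\Bigl(1-\frac1\theta\Bigr)\int_0^\infty
\Bigl(\frac{1+v^2}{2}\Bigr)^{1/\theta}\frac{\dd v}{\cosh(\pi v/2)},
\]
which are both positive and finite, and
\begin{equation}\label{eq:pstar}
p_*(\lambda)=\frac1M\Bigl(\frac{\theta-1}{e\log\lambda}\Bigr)^{\theta-1}
\Bigl(\frac{1-\gamma}{\omega_dJ\lambda}\Bigr)^{\theta}.
\end{equation}

\begin{theorem}[Sharp threshold]\label{th:main}
Let $d\geq1$ and $\gamma\in(1/2,1)$, and let the profiles be nonincreasing and satisfy
(A0), (H) and (T). For every $\Delta\in(0,1)$ there is $\lambda_0$ such that the following
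holds at each fixed $\lambda\geq\lambda_0$.
\begin{enumerate}[label=(\roman*)]
\item \emph{[Impossibility.]} If $\eps^2\leq(1-\Delta)p_*(\lambda)$, then $\ov_n\to0$ in
probability for every sequence of estimators.
\item \emph{[Recovery with known ages and parameters.]} If
$(1+\Delta)p_*(\lambda)\leq\eps^2\leq1$, then weak recovery is possible.
\end{enumerate}
In particular, $\eps_c(\lambda)^2\sim p_*(\lambda)$ as $\lambda\to\infty$.
\end{theorem}

For example, at degree exponent $5/2$ we have $\theta=2$, and $\eps_c^2$ is of order
$1/(\lambda^2\log\lambda)$. Part (i) applies a fortiori to the agnostic estimators of
\cite{blr}. Part (ii) with $\eps=1$ gives weak recovery at high intensity on the line,
even for profiles of bounded support.

In the proofs, the constants $c,C>0$ depend on the model and on fixed auxiliary
parameters, but not on $\lambda$ or $n$. Unless $n$ is mentioned, $o(1)$ refers to
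$\lambda\to\infty$. Probabilities involving prescribed vertices are Palm probabilities:
these vertices are added to $\bar\eta$ with independent labels.

\subsection{The Gaussian function and a change of variables}
For a standard normal variable $G$, let
\begin{equation}\label{eq:q}
\q(s)=\E\tanh^2(s+\sqrt s\,G)=\E\tanh(s+\sqrt s\,G).
\end{equation}
This is the mean square of the posterior mean of a uniform sign $\varsigma$ given
$\sqrt s\,\varsigma+G$, which explains the second equality. The function is familiar
from the block model \cite{dam}.

\begin{lemma}[Properties of $\q$]\label{lem:q}
The function $\phi=-\log(1-\q)$ is increasing and concave, with $\phi(0)=0$,
$\phi'(0)=1$ and $\phi(\infty)=\infty$. In particular $\q(s)\leq s$. Moreover
$J=\int_0^\infty\q(x^{-\theta})\dd x$.
\end{lemma}
\begin{proof}
A Gaussian shift and symmetrisation give $1-\q(s)=e^{-s/2}\,\E[1/\cosh(\sqrt s\,G)]$.
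The classical identity $1/\cosh x=\int_0^\infty\cos(xv)\dd v/\cosh(\pi v/2)$ then yields
\[
1-\q(s)=\int_0^\infty e^{-s(1+v^2)/2}\frac{\dd v}{\cosh(\pi v/2)} .
\]
So $1-\q$ is the Laplace transform of a positive variable of mean one, and is
log-convex. The last claim follows from
$\int_0^\infty(1-e^{-bx^{-\theta}})\dd x=b^{1/\theta}\Gamma(1-1/\theta)$.
\end{proof}

Let $X=(x,s)$, $Y=(y,t)$ and $Z=(z,u)$ with $s\leq t<u$. Write $\rho=(t/s)^\gamma$ and
$W=(u/t)^{1-\gamma}$. Then
\begin{equation}\label{eq:kappas}
\kappa_{XZ}=\kappa_{XY}W\frac{|z-x|^d}{|y-x|^d},\qquad
\kappa_{YZ}=\rho\,\kappa_{XY}W\frac{|z-y|^d}{|y-x|^d}.
\end{equation}
For nonnegative functions $F,\Phi$ on $(0,\infty)$, integrating first over $z$ gives
\begin{align}
\lambda\int_{\R^d\times(t,\infty)}F(\kappa_{XZ})\Phi(W)\dd Z
&=\rho\,\lbar\|F\|_1\int_1^\infty\Phi(W)W^{\theta-1}\dd W,\label{eq:young}\\
\lambda\int_{\R^d\times(0,t)}F(\kappa_{YZ})\dd Z&=\lbar\|F\|_1 .\label{eq:old}
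\end{align}
Formula \eqref{eq:young} includes the case $X=Y$, $\rho=1$.

\section{Impossibility}\label{sec:lower}
Fix $c_0\in(0,1)$, let $p=c_0p_*(\lambda)$, and assume $\eps^2\leq c_0p$. Taking
$c_0^2=1-\Delta$ will give Theorem~\ref{th:main}(i).

\subsection{Comparison of channels}
Consider channels with an input $\varsigma\in\{-1,+1\}$. Write
$\mathsf A\preceq\mathsf B$ if $\Var(\E[\varsigma\mid\text{output}])$ is at least as large
for $\mathsf B$ as for $\mathsf A$ under every law of $\varsigma$. This is a form of the
less noisy order used in \cite{pw}. The Gaussian channel $\mathsf G(s)$ outputs
$\sqrt s\,\varsigma+G$. The erasure channel $\mathsf E(r)$ outputs $\varsigma$ with
probability $r$, and nothing otherwise.

\begin{lemma}[Replacing one channel]\label{lem:channels}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let $T$ be a bounded variable and $\mathcal O$ an observation. Suppose that, given
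$(T,\mathcal O,\varsigma)$, the variables $A$ and $B$ are outputs with input $\varsigma$
of channels $\mathsf A\preceq\mathsf B$, which may depend on $\mathcal O$. Then
$\E\bigl[\E[T\mid\mathcal O,A]^2\bigr]\leq\E\bigl[\E[T\mid\mathcal O,B]^2\bigr]$.
\item The edge \eqref{eq:model}, with input $\sigma_X\sigma_Y$, is $\preceq\mathsf G(s)$
whenever $\eps^2\chi(\kappa_{XY})/(1-\eps)\leq s/(1+s)$.
\item $\mathsf G(s)\preceq\mathsf E(r)$ whenever $r\geq\q(s)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on $\mathcal O$ and write $\E[T\mid\varsigma]=b_0+b_1\varsigma$. Then
$\E[\E[T\mid A]^2]=(\E T)^2+b_1^2\Var(\E[\varsigma\mid A])$, and likewise for $B$.

For the other parts let $v=\Var\varsigma\leq1$. A real output $A$ satisfies
$\Var(\E[\varsigma\mid A])\geq\Cov(\varsigma,A)^2/\Var A$, with equality if $A$ takes two
values.

(b) For $\mathsf G(s)$ this bound is $v^2s/(1+sv)\geq v^2s/(1+s)$. The edge indicator has
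covariance $v\eps\psi/2$ with $\varsigma$. Its variance is at least
$(1-\eps)\pbar(1-\pbar)$, because $\psi/2\leq\pbar\wedge(1-\pbar)$. It therefore gives at
most $v^2\eps^2\chi/(1-\eps)$.

(c) For the output $A$ of $\mathsf G(s)$, the modulus $|A|$ is independent of $\varsigma$.
Given $|A|$ and $\varsigma$, the sign of $A$ has mean $\vartheta\varsigma$, where
$\vartheta=\tanh(\sqrt s|A|)$. Hence
\[
\Var(\E[\varsigma\mid A])=\E\frac{v^2\vartheta^2}{1-\vartheta^2(1-v)}
\leq v\,\E\vartheta^2=v\,\q(s),
\]
whereas $\mathsf E(r)$ gives $vr$.
\end{proof}

\subsection{A reference profile}
We construct a function $\Sigma$ that will bound the mean signal-to-noise ratio between two
vertices. For $m\geq\alpha$, let
\[
\chi_1(t)=\frac{1\wedge t^{-\alpha}}m+\sup_{t'>0}\chi(t')
\Bigl(\frac t{t'}\wedge\frac{t'}t\Bigr)^m,\qquad
M_1=\int_0^\infty t^{\theta-1}\chi_1(t)\dd t .
\]
Then $\chi_1\geq\chi$, and $\chi_1$ is comparable to $1\wedge t^{-\alpha}$. As
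$m\to\infty$, it decreases to $\chi$ at every continuity point of $\chi$, so $M_1\to M$.
Also, by dominated convergence,
\[
J_\delta:=\int_0^\infty1\wedge\bigl(\q(x^{-\theta})+2\delta x^{-\theta}\bigr)\dd x
\longrightarrow J\qquad(\delta\downarrow0).
\]
We can therefore fix $m$, $\delta\in(0,1)$, and then $\nu\in(0,1/2)$ and $c_1$, such that
\begin{equation}\label{eq:slack}
(1-\nu)^{-dm}\Bigl(\frac{c_0M_1}M\Bigr)^{1/\theta}\frac{J_\delta}J<c_1<1 .
\end{equation}
Fix $R\geq1$ with $\int_t^\infty w^{\theta-1}\chi_1(w)\dd w\leq M_1(R/t)^{\alpha-\theta}$
for all $t$. Let $\zeta=(\theta-1)/L$, which is less than $\alpha-\theta$ for large
$\lambda$. Define $A>0$ by $pM_1=A\bigl(\frac1\zeta-\frac1{\alpha-\theta}\bigr)$, and set
\begin{gather*}
h=p\chi_1,\qquad
f(t)=At^{-\theta}\min\{(R/t)^{\zeta},(R/t)^{\alpha-\theta}\},\\
\Sigma=h+f,\qquad F=1\wedge\bigl(\q(f)+h+2\delta\Sigma\bigr).
\end{gather*}
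Here $h$ accounts for the direct edge and $f$ for all indirect information.

\begin{lemma}[Estimates on the reference profile]\label{lem:profile}
There is a constant $C_0$ such that, for large $\lambda$, all $t,t'>0$ and all $\rho\geq1$:
\begin{enumerate}[label=(\alph*)]
\item $\int_1^\infty\Sigma(tW)W^{\theta-1}\dd W\leq f(t)/\zeta$;
\item $(1-\nu)^{-dm}\,\lbar\|F\|_1\leq c_1\zeta$, and $\lbar\|1\wedge\Sigma\|_1\leq C/L$;
\item $\Sigma(t')\leq(t/t'\vee t'/t)^m\,\Sigma(t)$, and $\Sigma(t')\leq C_0\Sigma(t)$ if
$t'\geq\nu^dt$;
\item $f(\rho t)\leq\rho^{-\theta}f(t)$, and $\rho\,\Sigma(\rho t)\leq CL^{1/\theta}\Sigma(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The integral equals $t^{-\theta}\int_t^\infty w^{\theta-1}\Sigma(w)\dd w$. For
$t\leq R$ it is at most
\[
t^{-\theta}\Bigl[pM_1+A\frac{(R/t)^\zeta-1}{\zeta}+\frac A{\alpha-\theta}\Bigr]
=\frac{f(t)}\zeta .
\]
For $t\geq R$ it is at most $f(t)\bigl(pM_1/A+1/(\alpha-\theta)\bigr)=f(t)/\zeta$.

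(b) Define $a$ by $a^{\theta+\zeta}=AR^\zeta$, so that $f(t)\leq(a/t)^{\theta+\zeta}$. We
have $A\sim pM_1\zeta$ and $p_*=M^{-1}(\zeta/e)^{\theta-1}(\lbar J)^{-\theta}$. Hence
$\log(1/a)\sim L$, so $(R/a)^\zeta\to e^{\theta-1}$, and
\[
a^\theta=A(R/a)^\zeta\sim\frac{c_0M_1}M\Bigl(\frac{\zeta}{\lbar J}\Bigr)^\theta .
\]
Since $\|h\|_1=O(p)=o(a)$, dominated convergence gives $\|F\|_1\leq(J_\delta+o(1))a$ and
$\|1\wedge\Sigma\|_1\leq Ca$. Now use \eqref{eq:slack}.

(c) Both $h$ and $f$ satisfy the first inequality. The second follows because $f$ is
decreasing and $h$ is comparable to a nonincreasing function.

(d) The first inequality is immediate. As $h\leq CLf$, we have
$\rho h(\rho t)\leq C\min\{\rho h(t),L\rho^{1-\theta}f(t)\}$. Use the first term when
$\rho\leq L^{1/\theta}$ and the second otherwise.
\end{proof}

\subsection{Adaptive information percolation}
Let $s\mapsto\mathsf a(t)+\mathsf b(t)s$ be the tangent to $\phi$ at the point $f(t)$. By
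Lemma~\ref{lem:q} it lies above $\phi$, with $\mathsf a\geq0$ and $0\leq\mathsf b\leq1$.
Since $f$ decreases, $\mathsf b$ is nondecreasing.

For the rest of this section, only vertices in $B_n$ are considered. Give each pair $XV$,
with $X$ older than $V$, two standard exponential variables $e_{XV},e'_{XV}$, independent
of each other and of everything else. Let $\mathcal C$ be a set of vertices younger than
$X$, let $V\in\mathcal C$, and put
$\kappa(X,\mathcal C)=\min_{U\in\mathcal C}\kappa_{XU}$. Call $XV$ \emph{open relative to
$\mathcal C$} if
\begin{equation}\label{eq:open}
e_{XV}\leq\mathsf b(\kappa(X,\mathcal C))\,h(\kappa_{XV}),\qquad\text{or}\qquad
\kappa_{XV}=\kappa(X,\mathcal C)\ \text{ and }\ e'_{XV}\leq\mathsf a(\kappa_{XV}).
\end{equation}
This definition has two consequences. First, the pair stays open if $\mathcal C$ is
replaced by a subset containing $V$. Second, with
$s=\sum_{V\in\mathcal C}h(\kappa_{XV})$, the tangent bound gives
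\begin{equation}\label{eq:merge}
\Prob(\text{some $XV$, $V\in\mathcal C$, is open relative to }\mathcal C)
\geq1-e^{-\phi(s)}=\q(s).
\end{equation}

\begin{definition}[Open paths]
Let $XV$ be an edge of a self-avoiding path, with $X$ older than $V$. Its \emph{branch} is
the longest subpath that starts at $V$, leads away from $X$, and has only vertices
younger than $X$. The path is \emph{open} if each of its edges is open relative to its
branch.
\end{definition}

Subpaths of open paths are open. Whether a path is open depends only on its marked
vertices and on the exponential variables of its own edges.

\begin{proposition}[Correlations are bounded by open paths]\label{prop:adaptive}
For large $\lambda$, conditionally on the marked vertices of $B_n$, any two of them satisfy
\[
\E\bigl[\E[\sigma_{X_1}\sigma_{X_2}\mid\text{edges}]^2\bigr]
\leq\Prob(X_1\text{ and }X_2\text{ are joined by an open path}).
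\]
\end{proposition}
\begin{proof}
We modify the observations repeatedly, using Lemma~\ref{lem:channels}(a) with
$T=\sigma_{X_1}\sigma_{X_2}$ to check that the left side never decreases. We have
$\eps^2\chi\leq c_0h$, and both $\eps$ and $\sup h$ tend to zero. By
Lemma~\ref{lem:channels}(b), we may thus replace the edge indicator of each pair $XV$ in
turn by the output of $\mathsf G(h(\kappa_{XV}))$.

Next build clusters by inserting the vertices from the youngest to the oldest. When $X$
is inserted, consider in turn each cluster $\mathcal C$ present before its insertion. If
some pair $XV$ is open relative to $\mathcal C$, retain one such pair. Finally merge $X$
with all the clusters for which a pair was retained.

At the stage $(X,\mathcal C)$, withdraw the Gaussian observations between $X$ and
$\mathcal C$. Instead, tell the observer whether a pair was retained and, if so, the
value of $\varsigma=\sigma_X\sigma_{V_0}$, where $V_0$ is the oldest vertex of
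$\mathcal C$. From the earlier stages, the observer knows $\mathcal C$ and the relative
labels inside it. The withdrawn observations are therefore equivalent to one output of
$\mathsf G(s)$ with input $\varsigma$, where $s=\sum_{V\in\mathcal C}h(\kappa_{XV})$. The new
observation uses fresh exponential variables, so by \eqref{eq:merge} it is an output of
$\mathsf E(r)$ with $r\geq\q(s)$. Lemma~\ref{lem:channels}(c) justifies the exchange.

Every pair of vertices belongs to exactly one stage. At the end, the observer thus
knows only the merging history, which is independent of the labels, and the relative
labels within each cluster. The squared posterior mean of $T$ is then the indicator that
$X_1$ and $X_2$ share a cluster.

The retained pairs form a spanning tree of each cluster, and we claim that paths in this
tree are open. Let $XV$ be an edge of such a path, retained at the stage
$(X,\mathcal C)$. All the edges of its branch were retained before $X$ was inserted, so
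the branch is a subset of $\mathcal C$ containing $V$. Hence $XV$ is open relative to it.
\end{proof}

\subsection{Open paths are short}
We need an inequality of van den Berg--Kesten type. We use the
van den Berg--Kesten--Reimer inequality in the form proved in \cite{agh}: for finitely many
Borel events in $[0,1]^N$ with Lebesgue measure, the probability that they occur on
pairwise disjoint sets of coordinates is at most the product of their probabilities.

\begin{lemma}[Disjoint paths]\label{lem:bk}
Add finitely many prescribed vertices. For each $i$ in a finite set, let $\mathcal E_i$ be
the event that two given prescribed vertices are joined by an open path from a given
Borel family, with interior vertices in $\bar\eta$. The probability that all the
$\mathcal E_i$ are realised by paths sharing no edge and no interior vertex is at most
$\prod_i\Prob(\mathcal E_i)$.
\end{lemma}
\begin{proof}
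Replace the Poisson process by $N$ independent slots, each holding a uniform point of
$B_n\times(0,1]$ with probability $\lambda n/N$. Use one coordinate for each slot, and one
for the exponential variables of each pair of slots or prescribed vertices. Paths as in
the statement certify their events on disjoint sets of coordinates, so the inequality
holds in this model. As $N\to\infty$, the model converges to the Poisson one in total
variation.
\end{proof}

If $X$ is older than $Y$, a \emph{link} from $X$ to $Y$ is an open path between them whose
interior vertices are all younger than $Y$. Put $C_1=3C_0$ and
$F^+=1\wedge(2+C_1)\Sigma$. By Lemma~\ref{lem:profile}(b), $\lbar\|F^+\|_1\leq C/L$.

\begin{proposition}[Probability of a link]\label{prop:link}
For large $\lambda$ and all $n$, the probability of a link from $X$ to $Y$ is at most
$F^+(\kappa_{XY})$.
\end{proposition}
\begin{proof}
Use the notation of \eqref{eq:kappas}, with $\kappa=\kappa_{XY}$, and let $W_0=\log L$. A
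point $Z$ younger than $Y$ is \emph{good} for $(X,Y)$ if $W\geq W_0$ and
$|z-y|\leq\nu|x-y|$. For large $\lambda$ this implies $\kappa_{XZ}>\kappa$. By
\eqref{eq:kappas}, \eqref{eq:young} and Lemma~\ref{lem:profile}(a)--(c),
\begin{equation}\label{eq:good}
\lambda\int_{Z\text{ good}}\Sigma(\kappa_{XZ})F(\kappa_{YZ})\dd Z
\leq(1-\nu)^{-dm}\,\lbar\|F\|_1\frac{f(\kappa)}\zeta\leq c_1f(\kappa).
\end{equation}

A link with more than one edge splits at its oldest interior vertex $Z$ into a link from
$X$ to $Z$ and a link from $Y$ to $Z$. We define \emph{regular} links recursively: a
single edge is regular, and a longer link is regular if $Z$ is good and the link from $X$
to $Z$ is regular. We prove by induction on $j$ that, for all $X,Y$ and for links of at
most $j$ edges,
\begin{align}
\Prob(\text{there is a regular link})&\leq\q(f(\kappa))+h(\kappa),\label{eq:reg}\\
\Prob(\text{there is an irregular link})
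&\leq(\delta+C_1\rho^{1-\theta})\,\Sigma(\kappa).\label{eq:irr}
\end{align}
These bounds imply that a link has probability at most $F^+(\kappa)$. If
$\rho\geq W_0^\theta$, then $C_1\rho^{1-\theta}=o(1)$, and they give the better bound
$F(\kappa)$. This better bound applies to both pairs $(X,Z)$ and $(Y,Z)$ whenever
$W\geq W_0$. The case $j=0$ is empty. Assume the bounds for $j$, and consider links of at
most $j+1$ edges.

\emph{Regular links.} Let $\mathcal V$ be the set of endpoints $Z_i$ of sequences
$Y=Z_0,Z_1,\dots,Z_i$, $i\geq0$, in which each $Z_l$ is good for $(X,Z_{l-1})$ and
consecutive terms are joined by disjoint links of at most $j$ edges. Inequality
\eqref{eq:good} gives
\[
h(\kappa)+\lambda\int_{Z\text{ good}}\Sigma(\kappa_{XZ})F(\kappa_{YZ})\dd Z
\leq\Sigma(\kappa).
\]
Iterating this, and using the Mecke formula and Lemma~\ref{lem:bk}, we obtain
$\E\sum_{V\in\mathcal V}h(\kappa_{XV})\leq\Sigma(\kappa)$.

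The first edge of a regular link is $XV$ for some $V\in\mathcal V$, and its branch
contains $Y$. If $V\neq Y$, then $\kappa_{XV}>\kappa$, which rules out the second
alternative in \eqref{eq:open}. So a regular link requires
$e'_{XY}\leq\mathsf a(\kappa)$, or $e_{XV}\leq\mathsf b(\kappa)h(\kappa_{XV})$ for some
$V\in\mathcal V$. The set $\mathcal V$ does not depend on the exponential variables at $X$.
By Jensen's inequality the probability is at most
\[
1-e^{-\mathsf a(\kappa)-\mathsf b(\kappa)\Sigma(\kappa)}
=1-e^{-\phi(f(\kappa))-\mathsf b(\kappa)h(\kappa)}\leq\q(f(\kappa))+h(\kappa).
\]

\emph{Irregular links.} Apply the Mecke formula to the oldest interior vertex $Z$, and
Lemma~\ref{lem:bk} to the two shorter links. There are three cases.
\begin{enumerate}
\item $Z$ is good. Then the link from $X$ to $Z$ is irregular. By \eqref{eq:irr} and
\eqref{eq:good}, the contribution is at most $(\delta+o(1))c_1f(\kappa)$.
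\item $W\geq W_0$ and $|z-y|>\nu|x-y|$. Then
$F(\kappa_{YZ})\leq3\Sigma(\kappa_{YZ})\leq C_1\Sigma(\rho\kappa W)$. Integrate against
$F(\kappa_{XZ})$ with \eqref{eq:young}. By Lemma~\ref{lem:profile}(a), (b) and (d), the
contribution is at most
\[
C_1\rho\,\lbar\|F\|_1f(\rho\kappa)/\zeta\leq C_1\rho^{1-\theta}f(\kappa).
\]
\item $W<W_0$. One of $|z-x|$ and $|z-y|$ is at least $|x-y|/2$. Accordingly,
$F^+(\kappa_{XZ})\leq C\Sigma(\kappa)$ or $F^+(\kappa_{YZ})\leq C\Sigma(\rho\kappa)$.
Integrate the other factor with \eqref{eq:young}. By Lemma~\ref{lem:profile}(d), the
contribution is at most
\[
\frac{CW_0^\theta}L\bigl(\Sigma(\kappa)+\rho\,\Sigma(\rho\kappa)\bigr)
\leq CW_0^\theta L^{1/\theta-1}\Sigma(\kappa)=o(1)\,\Sigma(\kappa).
\]
\end{enumerate}
The terms $o(1)$ do not depend on $j,n,X,Y$. Since $c_1<1$, the sum of the three
contributions satisfies \eqref{eq:irr} for large $\lambda$.
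\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
A \emph{chain} from $X_0$ is a sequence $X_0,\dots,X_i$ of older and older vertices in which
consecutive terms are joined by disjoint links. By Proposition~\ref{prop:link},
Lemma~\ref{lem:bk} and \eqref{eq:old}, the mean number of chains with $i$ steps from a
given vertex is at most
\[
\lambda^i\int\prod_{l=1}^iF^+(\kappa_{X_{l-1}X_l})\dd X_1\cdots\dd X_i
=(\lbar\|F^+\|_1)^i\leq2^{-i},
\]
where the integral is over decreasing marks and $\lambda$ is large. Fix such a $\lambda$.
Let $N_n(r)$ count the vertices having a chain that ends at distance at least $r$. The
integrals do not depend on $n$, so dominated convergence gives
$\sup_n\E N_n(r)/n\to0$ as $r\to\infty$.

Let $\Pi_n$ count the ordered pairs, equal or not, joined by an open path. Reading such a
path from either end, the successive record minima of the marks form a chain to its
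oldest vertex. Therefore
\[
\Pi_n\leq\#\{(X,Y):|x-y|<2r\}+2N_nN_n(r).
\]
The first term has mean $O(n)$ for fixed $r$, and
$\E[N_nN_n(r)]\leq2\lambda n\,\E N_n(r)+\E[N_n^2;N_n>2\lambda n]$. Hence
$\E\Pi_n=o(n^2)$ as $n\to\infty$. For any estimator, Proposition~\ref{prop:adaptive} and
the Cauchy--Schwarz inequality give
\[
\E\Bigl(\sum_X\sigma_X\hat\sigma_X\Bigr)^2
\leq\E\sum_{X,Y}\bigl|\E[\sigma_X\sigma_Y\mid\text{data}]\bigr|
\leq(\E N_n^2\;\E\Pi_n)^{1/2}=o(n^2).
\]
Since $N_n/n\to\lambda$ in probability, the overlap tends to zero in probability.
\end{proof}

\section{Recovery}\label{sec:upper}
By monotonicity it suffices to treat $\eps^2=p:=(1+\Delta)p_*(\lambda)$. The auxiliary
notation of Section~\ref{sec:lower} is no longer in use. We first compare very close
pairs (Section~\ref{sec:init}), then enlarge the range of the comparisons
(Section~\ref{sec:grow}), and finally align them (Section~\ref{sec:global}).

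Choose a continuous function $0\leq\chi_0\leq\chi$ with compact support in $(0,\infty)$, a
number $\delta\in(0,1)$, a number $K\geq4$ and an integer $k$. Put
\[
M_0=\int_0^\infty t^{\theta-1}\chi_0(t)\dd t,\qquad
J_0=(1-\delta)\int_{1/K}^K\q(x^{-\theta})\dd x,\qquad
E_k(x)=\sum_{i=0}^{k-1}\frac{x^i}{i!}.
\]
We require that $(1-\delta)\q((K/4)^\theta)\geq0.9$ and
\begin{equation}\label{eq:choice}
(1+\Delta)\frac{M_0}M\Bigl(\frac{J_0}{(1+\delta)J}\Bigr)^\theta
\Bigl(\frac{(1-\delta)(\theta-1)}e\Bigr)^{\theta-1}
\inf_{x>0}x^{1-\theta}E_k(x)>1 .
\end{equation}
Such a choice exists. The function $\chi$ is Riemann integrable on compact intervals, so
$M_0$ can be made close to $M$. Likewise $J_0$ is close to $J$ for small $\delta$ and large
$K$. The functions $x^{1-\theta}E_k(x)$ increase locally uniformly to $x^{1-\theta}e^x$, and
for $k>\theta$ they diverge at $0$ and $\infty$. Their infima thus converge to
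$\min_xx^{1-\theta}e^x=(e/(\theta-1))^{\theta-1}$. Finally, set $\xi=\delta/(2k)$.

\subsection{Local comparisons and initialisation}\label{sec:init}
For two vertices $X,Y$ and a region $D$, let $w$ be the posterior mean of
$\sigma_X\sigma_Y$ given the marked graph induced on $\{X,Y\}\cup(\bar\eta\cap D)$. The
\emph{strength} of the pair in $D$ is
\begin{equation}\label{eq:str}
\Str_D(X,Y)=\E w^2=\E[w\sigma_X\sigma_Y]=\sup_{w'}\E[2w'\sigma_X\sigma_Y-w'^2],
\end{equation}
where $w'$ ranges over possibly randomised functions of the same data. The
\emph{territory} of $Y=(y,t)$ with depth $H$ is
\[
D_H(Y)=B(y,\mathsf r(t))\times[\lambda^{\xi/2}t,Ht],\qquad
\mathsf r(t)=(\lambda^{1+\xi/2}t)^{-1/d}.
\]
We write $D(Y)$ for the same set without the upper bound on the marks.

\begin{definition}[Reaching a scale]
The scale $a$ is \emph{reached with depth $H$} if
\[
\Str_{D_H(Y)}(X,Y)\geq F_a(\kappa_{XY}):=(1-\delta)\,\q\bigl((a/\kappa_{XY})^\theta\bigr)
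\]
for all $X=(x,s)$ and $Y=(y,t)$ with $s<t\leq1/H$ and $a/K\leq\kappa_{XY}\leq Ka$.
\end{definition}

\begin{lemma}[A region seen by both vertices]\label{lem:region}
For each $r>1$ there is $\nu\in(0,1)$ with the following property. Let $X=(x,s)$ and
$Y=(y,t)$ satisfy $s\leq t$ and $0<\kappa:=\kappa_{XY}\leq\kappa_0$. There is a set
$U=B\times[u_0,(1+\nu)u_0]$, with $B$ a ball, such that
\begin{itemize}
\item $\kappa_{XZ}$ and $\kappa_{YZ}$ lie in $[\kappa_0/r,r\kappa_0]$ for all $Z\in U$;
\item $\kappa_0/\kappa\leq(u_0/t)^{1-\gamma}\leq2^d\kappa_0/\kappa$, and
$B\subset B(y,2(\kappa/t)^{1/d})$;
\item the Lebesgue measure of $U$ is at least
$\omega_d\nu^{d+1}\kappa_0(\kappa_0/\kappa)^\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $z_0$ on the segment $[x,y]$ with $s^\gamma|x-z_0|^d=t^\gamma|y-z_0|^d$, and let
$\ell=|y-z_0|$. Then $\ell\leq|x-z_0|$, so $2^{-d}\kappa\leq t\ell^d\leq\kappa$. Define
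$u_0$ by $(u_0/t)^{1-\gamma}=\kappa_0/(t\ell^d)$. The point $(z_0,u_0)$ is at effective
distance $\kappa_0$ from both vertices. Take $B=B(z_0,\nu\ell)$, where
$(1+\nu)^{d+1}\leq r$ and $(1-\nu)^d\geq1/r$. The measure of $U$ is
$\omega_d\nu^{d+1}u_0\ell^d$, and $u_0\ell^d=\kappa_0(u_0/t)^\gamma$.
\end{proof}

The first scale comes from counting common neighbours, as in \cite{abs,blr}.

\begin{lemma}[Initial scale]\label{lem:init}
For large $\lambda$, the scale $\lambda^{-5}$ is reached with depth
$\lambda^{6/(1-\gamma)}$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:region} with a fixed interval $[\kappa_0/r,r\kappa_0]$ on which
$\psi\geq c$. The set $U$ lies in the territory of $Y$, and its mean number of vertices
is $n_U\geq c\lambda^{1+5\theta}$. Given $\sigma_X$ and $\sigma_Y$, the statistic
\[
\Xi=\sum_{Z\in\bar\eta\cap U}\bigl(\Ind_{\{X\sim Z\}}-\pbar(\kappa_{XZ})\bigr)
\bigl(\Ind_{\{Y\sim Z\}}-\pbar(\kappa_{YZ})\bigr)
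\]
is a compound Poisson sum with $\E[\sigma_X\sigma_Y\Xi]\geq cp\,n_U$ and variance at most
$n_U$. Its sign differs from $\sigma_X\sigma_Y$ with probability at most
$C/(p^2n_U)=o(1)$. By \eqref{eq:str}, the strength is $1-o(1)$.
\end{proof}

\subsection{Enlarging the range of comparison}\label{sec:grow}

\begin{proposition}[Growth of the scale]\label{prop:grow}
For large $\lambda$, the following holds for all $a\in[\lambda^{-5},L^3/\lambda]$ and
$H\geq1$. If $a$ is reached with depth $H$, then $a'=(1+\delta)a$ is reached with depth
$H'=H\lambda^{6k/(1-\gamma)}$.
\end{proposition}

Fix $X=(x,s)$ and $Y=(y,t)$ with $s<t\leq1/H'$ and
$\kappa=\kappa_{XY}\in[a'/K,Ka']$. All the estimates below are uniform in $a,H,X,Y$. Set
\[
\mu=\lbar\int_{a/K}^{Ka}F_a=\lbar aJ_0\leq CL^3,\qquad W_-=\lambda^\xi/\mu .
\]

\paragraph{The tree of $Y$.}
The \emph{shell} of a point $Z=(z,u)$ is
\[
\mathcal R(Z)=\bigl\{Z'=(z',u'):\ a/K\leq\kappa_{ZZ'}\leq Ka,\quad
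W_-\leq W:=(u'/u)^{1-\gamma}\leq\lambda^6\bigr\}.
\]
For $Z'\in\mathcal R(Z)$ we have
\[
u|z'-z|^d=\kappa_{ZZ'}/W\leq Ka/W_-\leq CL^6\lambda^{-1-\xi},\qquad
u'|z'-z|^d=\kappa_{ZZ'}W^\theta\geq c\lambda^{\xi-1}.
\]
Thus $|z'-z|=o(\mathsf r(u))$ and $\mathsf r(u')=o(|z'-z|)$. This has three consequences.
\begin{enumerate}[label=\textbf{(G\arabic*)}]
\item The sets $\mathcal R(Z)$ and $D(Z')$ lie in $D(Z)$. They are disjoint, because every
$V\in D(Z')$ has $\kappa_{ZV}\geq c\lambda^{\xi(1-\gamma)/2}a>Ka$.
\item Say that two points of $\mathcal R(Z)$ \emph{conflict} if the balls of their
territories meet. Conflicting points are at comparable distances from $z$, so their marks
are comparable. The mean number of vertices conflicting with $Z'$ is therefore at most
$C\lambda u'\mathsf r(u')^d=o(1)$.
\item We have $t|x-y|^d\geq a/K$ and $W_-\to\infty$. Hence all points reached from $Y$ by at
most $k$ steps through shells lie within $o(|x-y|)$ of $y$. Along each such step,
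$\kappa_{XZ'}=(1+o(1))W\kappa_{XZ}$.
\end{enumerate}
The \emph{children} of $Z$ are the vertices of $\mathcal R(Z)$ that conflict with no other
vertex of $\mathcal R(Z)$. Let $\mathcal T$ be the set of descendants of $Y$ in generations
$1$ to $k$. By (G1) and the absence of conflicts, each has a unique line of ancestors. All
their marks are at most $1/H$.

For a child $Z'$ of $Z$, take the posterior mean of $\sigma_Z\sigma_{Z'}$ in the region
$D_H(Z')$. Its strength is at least $F_a(\kappa_{ZZ'})$. Multiplying it by an independent
Bernoulli variable of suitable parameter, we obtain $w_{ZZ'}\in[-1,1]$ with
\begin{equation}\label{eq:w}
\E[w_{ZZ'}\sigma_Z\sigma_{Z'}]=\E w_{ZZ'}^2=F_a(\kappa_{ZZ'}).
\end{equation}
For $V\in\mathcal T$, let $w(V)$ be the product of these weights along the line from $Y$
to $V$. The tree and its weights are computed from the graph on $Y$ and $D_{H'}(Y)$,
without using $X$.

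\paragraph{Signal and noise.}
Let $h_0(V)=p\chi_0(\kappa_{XV})$ and
\[
S=\sum_{V\in\mathcal T}w(V)\sigma_Y\sigma_V\,h_0(V),\qquad
S'=\sum_{V\in\mathcal T}w(V)^2h_0(V).
\]
Their common deterministic approximation is $\bar S=\sum_{i=1}^k\bar S_i(Y)$, where
\[
\bar S_0=h_0,\qquad
\bar S_i(Z)=\lambda\int_{\mathcal R(Z)}F_a(\kappa_{ZZ'})\,\bar S_{i-1}(Z')\dd Z'.
\]

\begin{lemma}[Size and concentration of the signal]\label{lem:lln}
We have $\E|S-\bar S|+\E|S'-\bar S|=o(\bar S)$, and
\begin{equation}\label{eq:mean}
\bar S\geq(1-o(1))\,pM_0\,\kappa^{-\theta}\mu\,E_k\bigl((1-\delta)\mu L\bigr).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app}. It does not require the weights along a line of
descent to be independent.

\begin{proof}[Proof of Proposition~\ref{prop:grow}]
Let $s_0=(a'/\kappa)^\theta\in[K^{-\theta},K^\theta]$. Substitute
$a'=(1+\delta)\mu/(\lbar J_0)$ and the value of $p$ in \eqref{eq:mean}. This shows that
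$\bar S/s_0$ is at least $1-o(1)$ times the left side of \eqref{eq:choice}. So
$\bar S\geq s_0$ for large $\lambda$.

For $V\in\mathcal T$ with $h_0(V)>0$, let $I_V$ be an independent Bernoulli variable of
parameter $(s_0/\bar S)\chi_0/\chi$, and put
\[
U_V=I_V\,\frac{\eps\psi}{2\pbar(1-\pbar)}\bigl(\Ind_{\{X\sim V\}}-\pbar\bigr),
\]
where all profiles are evaluated at $\kappa_{XV}$. Put $U_V=0$ if $h_0(V)=0$. Condition on
the vertices, the labels, the tree and its weights. The $U_V$ are then independent and
bounded by $\eps$. Their means are $(s_0/\bar S)h_0(V)\sigma_X\sigma_V$, and their variances
are $(1+O(\eps))(s_0/\bar S)h_0(V)$.

Let $\Xi=\sum_Vw(V)U_V$. Then $\sigma_X\sigma_Y\Xi$ has conditional mean $s_0S/\bar S$ and
conditional variance $(1+O(\eps))s_0S'/\bar S$. By Lemma~\ref{lem:lln}, both are
$s_0+o(1)$ with probability $1-o(1)$. Since $\eps\to0$, the Berry--Esseen theorem shows
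that the law of $\sigma_X\sigma_Y\Xi$ is within Kolmogorov distance $o(1)$ of that of
$s_0+\sqrt{s_0}\,G$. Taking $w'=\tanh\Xi$ in \eqref{eq:str} and using \eqref{eq:q}, we get
\[
\Str_{D_{H'}(Y)}(X,Y)\geq2\q(s_0)-\q(s_0)-o(1)\geq(1-\delta)\q(s_0).\qedhere
\]
\end{proof}

Starting from Lemma~\ref{lem:init} and applying Proposition~\ref{prop:grow} $O(L)$ times,
we reach a scale $a\geq L^3/\lambda$ with $\log H\leq CL^2$. Put $\kappa_0=2a/K$, so that
$\lambda\kappa_0\geq cL^3$. By the choice of $K$, pairs at effective distance in
$[\kappa_0/2,2\kappa_0]$, with marks at most $1/H$, have strength at least $0.9$. The sign
of their posterior mean $w$ is wrong with probability $(1-\E|w|)/2\leq0.05$. Using the
symmetry under a global flip of the labels, we obtain the following statement.
\begin{quote}
$(\ast)$ Let $X$ be older than $Z$, let the mark of $Z$ be at most $1/H$, and let
$\kappa_{XZ}\in[\kappa_0/2,2\kappa_0]$. A test using only the graph on $X$, $Z$ and
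$D_H(Z)$ finds $\sigma_X\sigma_Z$ with probability at least $0.9$, whatever the values of
the two labels.
\end{quote}

\subsection{Alignment over all spatial scales}\label{sec:global}
Let $\ell_j=2^j\ell_0$ and $s_j=\frac12\kappa_0(2\sqrt d\,\ell_j)^{-d}$. The length
$\ell_0$ depends on $\lambda$, and is so large that all the vertices to which we apply
$(\ast)$ have marks at most $1/H$. Take a centred cube whose side is of the form $\ell_j$
and lies between $c_dn^{1/d}$ and $2c_dn^{1/d}$. The constant $c_d>0$ is small enough for
all the regions used below to lie in $B_n$. Subdivide this cube dyadically down to side
$\ell_0$.

The cubes of all sizes are the sites of a graph $\mathbb H$. \emph{Vertical} edges join a
cube to its parent. \emph{Horizontal} edges join cubes of equal size that share a face. A
cube of side $\ell_j$ has level $j$, and the level of an edge is the smaller level of its
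ends.

The \emph{representative} of a cube $Q$ of level $j$ is the lexicographically first vertex
within distance $\ell_j/16$ of its centre and with mark in $(s_j/2,s_j]$. Let $\sigma_Q$
be its label, or $+1$ if there is no such vertex. Given estimated signs $y_e$ on the edges
of $\mathbb H$, call $e=QQ'$ \emph{faulty} if $Q$ or $Q'$ has no representative, or if
$y_e\neq\sigma_Q\sigma_{Q'}$.

\begin{lemma}[Reliable signs]\label{lem:faulty}
For large $\lambda$, signs $y_e$ can be computed from the data so that any $l$ given edges
are all faulty with probability at most $e^{-cLl}$.
\end{lemma}
\begin{proof}
Let $e$ have level $j$. A representative is missing with probability at most $e^{-cL^3}$,
and we then set $y_e=1$. Otherwise the representatives $X,Y$ satisfy
$\ell_j/4\leq|x-y|\leq2\sqrt d\,\ell_j$, and hence
$c\kappa_0\leq\kappa_{XY}\leq\kappa_0/2$. Apply Lemma~\ref{lem:region} with $r=2$. It gives
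$s_j<u_0\leq Cs_j$ and $\lambda|U|\geq cL^3$. The choice of $X$ and $Y$ has revealed nothing
about vertices with marks above $s_j$.

The ball $B$ contains at least $cL^3$ disjoint balls of radius $2(\lambda u_0)^{-1/d}$. In
each, look for the first vertex $Z\in U$ in the concentric ball of half the radius. It
exists with probability $1-e^{-\nu\omega_d}$. In that case the ball votes for the product
of the two tests $(\ast)$ for $(X,Z)$ and $(Y,Z)$, and otherwise it votes $0$. The
territory of $Z$ lies over its own ball and is disjoint from $U$. The votes are therefore
independent given $X,Y$ and their labels, and a nonzero vote is correct with probability
at least $0.8$. Let $y_e$ be the sign of their sum. By Hoeffding's inequality, $e$ is
faulty with probability at most $e^{-cL^3}$.

This event is determined by the labelled graph on the vertices within distance $C\ell_j$
of the two cubes and with marks in $[2^{-d-1}s_j,CHs_j]$. Classify the edges by their
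level modulo an integer of order $L^2$, their direction, and their lattice position modulo
a large constant. Since $\log H\leq CL^2$, we can arrange that edges of one class use
disjoint regions, so that their faults are independent. There are at most $CL^2$ classes,
and one of them contains at least $l/(CL^2)$ of the given edges.
\end{proof}

We decode by minimising the number of violated signs. The observation that half of an
erroneous contour must be faulty is classical \cite{dklp}, and the connectivity argument
for cuts is due to Timár \cite{timar}.

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Choose signs $\hat\sigma_Q$ that minimise the number of edges $e=QQ'$ with
$y_e\neq\hat\sigma_Q\hat\sigma_{Q'}$. Give each representative of level $0$ the sign of its
cube, and give every other vertex the sign $+1$.

Each horizontal edge defines an \emph{elementary cycle}. It consists of this edge, the two
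vertical edges to the parents of its ends and, if the parents differ, the edge between
them. These cycles generate all cycles modulo $2$. Indeed, adding them moves horizontal
edges upwards until none is left, and the vertical edges form a tree. Call two edges
\emph{adjacent} if they lie on a common elementary cycle. This relation has degree bounded
in terms of $d$, and the levels of adjacent edges differ by at most one.

The edges with $\hat\sigma_Q\hat\sigma_{Q'}\neq\sigma_Q\sigma_{Q'}$ form a cut. Let $\Pi$ be
one of its components for the adjacency relation. It meets every elementary cycle in an
even number of edges, so it is itself a cut. Flipping $\hat\sigma$ on one side of $\Pi$
corrects the products on $\Pi$ and changes no other product. By minimality, at least half
of the edges of $\Pi$ are faulty.

Suppose that two cubes $Q,Q'$ of level $0$ have
$\hat\sigma_Q\sigma_Q\neq\hat\sigma_{Q'}\sigma_{Q'}$. Then some component $\Pi$ separates
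them. It contains an edge of level $0$, because that level is connected. It also contains
an edge of the vertical path between $Q$ and $Q'$. If $|\Pi|=l$, all its levels are below
$l$. Hence $Q$ or $Q'$ is \emph{$l$-spoiled}, meaning that one of the first $l$ vertical
edges above it belongs to a connected set of $l$ edges of which at least half are faulty.
Thus $\hat\sigma_Q\sigma_Q$ takes a single value on all the cubes of level $0$ that are not
$l$-spoiled for any $l$. These cubes have representatives, since a cube without one is
$1$-spoiled.

By Lemma~\ref{lem:faulty}, a cube is $l$-spoiled with probability at most
$lC^l2^le^{-cLl/2}\leq10^{-l}$ for large $\lambda$. Fix such a $\lambda$ and an integer
$l_0$. Whether a cube is $l$-spoiled for some $l\leq l_0$ depends only on a spatial
neighbourhood whose size does not depend on $n$. By Chebyshev's inequality, the proportion
of such cubes is at most $1/8$ with probability tending to one as $n\to\infty$. By Markov's
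inequality, the proportion spoiled for some $l>l_0$ exceeds $1/8$ with probability at most
$10^{-l_0}$. As $l_0$ is arbitrary, at least three quarters of the cubes of level $0$ are
unspoiled with probability tending to one.

On this event, the sum of $\sigma_X\hat\sigma_X$ over the representatives of level $0$ has
modulus at least $\frac12(c_d/\ell_0)^dn$. The representatives are chosen independently of
the labels, so the sum over the other vertices is $O_{\Prob}(\sqrt n)$. Therefore
\[
\Prob\Bigl(\ov_n\geq\frac{(c_d/\ell_0)^d}{4\lambda}\Bigr)\longrightarrow1
\qquad(n\to\infty).\qedhere
\]
\end{proof}

\begin{remark}[Scope of the result]
Theorem~\ref{th:main} concerns weak recovery. The overlap in part (ii) depends on
$\lambda$ and is very small, so it does not replace the strong recovery guarantees of
\cite{blr} at fixed signal. Our estimator uses the ages and the parameters, and we make no
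claim about its running time. The threshold $\lambda_0$ depends on the model and on
$\Delta$. The range $\gamma\leq1/2$, where the integral $\int_0^\infty\q(x^{-\theta})\dd x$
diverges, is not covered.
\end{remark}

\appendix
\section{Proof of the signal estimate (Lemma~\ref{lem:lln})}\label{app}
By \eqref{eq:young}, the image under $W$ of the measure
$\lambda F_a(\kappa_{ZZ'})\dd Z'$ on $\mathcal R(Z)$ is $\mu W^{\theta-1}\dd W$ on
$[W_-,\lambda^6]$. Also, $F_a$ is bounded below on the shell by a positive constant.

\paragraph{The mean.}
In $\bar S_i(Y)$, let $W_1,\dots,W_i$ be the ratios of the successive steps. By (G3), the
argument of $\chi_0$ is $(1+o(1))\kappa W_1\cdots W_i$. Fix $c_2>0$ strictly below the
support of $\chi_0$, and restrict the integral to
\[
\kappa W_1\cdots W_{i-1}W_-\leq c_2 .
\]
For $i=1$ this holds automatically, since $\kappa W_-\leq C\lambda^{\xi-1}$. As
$\kappa\lambda^6\to\infty$, the range of $W_i$ covers the whole support of $\chi_0$, and
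the upper bounds $\lambda^6$ on the other ratios are inactive. By uniform continuity of
$\chi_0$, the integral over $W_i$ is $(1+o(1))M_0(\kappa W_1\cdots W_{i-1})^{-\theta}$. What
remains is the volume of a simplex in the variables $\log W_1,\dots,\log W_{i-1}$. Thus
\[
\bar S_i(Y)\geq(1-o(1))\,pM_0\kappa^{-\theta}\mu^i\,
\frac{\bigl(\log(c_2/\kappa)-i\log W_-\bigr)_+^{i-1}}{(i-1)!},
\]
where the fraction is $1$ for $i=1$. If $\mu\geq L^{-2}$, the quantity in brackets is
$(1-i\xi+o(1))L\geq(1-\delta)L$, and summing over $i\leq k$ gives \eqref{eq:mean}. If
$\mu<L^{-2}$, then $E_k((1-\delta)\mu L)=1+o(1)$, and the term $i=1$ is enough.

\paragraph{Upper bounds.}
Consider points $Z$ reached from $Y$ in at most $k-i$ steps, and put
\[
b_0(Z)=p\kappa_{XZ}^{-\theta},\qquad
b_i(Z)=p\kappa_{XZ}^{-\theta}\mu(\mu L)^{i-1}\quad(i\geq1).
\]
Since $\chi_0$ has compact support, $\bar S_0\leq Cb_0$ and
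$\bar S_1(Z)\leq p\mu\int_0^{C/\kappa_{XZ}}W^{\theta-1}\dd W\leq Cb_1(Z)$. Since $\log W$
ranges over an interval of length at most $6L$, (G3) gives
\begin{equation}\label{eq:b1}
\lambda\int_{\mathcal R(Z)}b_{i-1}(Z')\dd Z'\leq Cb_i(Z)\qquad(i\geq2).
\end{equation}
Hence $\bar S_i\leq Cb_i$ for all $i\leq k$. Moreover, for $i\geq1$,
\begin{equation}\label{eq:b2}
\lambda\int_{\mathcal R(Z)}\bar S_{i-1}(Z')\dd Z'\leq Cb_i(Z),\qquad
\sup_{\mathcal R(Z)}\bar S_{i-1}\leq\frac{Cb_i(Z)}{\mu W_-^\theta}
\leq C\lambda^{-\xi}b_i(Z).
\end{equation}

\paragraph{Fluctuations.}
We treat $S$ and $S'$ together. Let $\Theta_{ZZ'}$ be $w_{ZZ'}\sigma_Z\sigma_{Z'}$ in the
first case and $w_{ZZ'}^2$ in the second. Define
\[
S_0=h_0,\qquad S_i(Z)=\sum_{Z'\text{ child of }Z}\Theta_{ZZ'}S_{i-1}(Z').
\]
The sum under study is $\sum_{i=1}^kS_i(Y)$. We show by induction on $i$ that
\begin{equation}\label{eq:fluct}
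\E|S_i(Z)-\bar S_i(Z)|=o(1)\,b_i(Z),
\end{equation}
uniformly in $Z$. The left side is zero for $i=0$.

Let $i\geq1$, and condition on $\sigma_Z$ and on the marked points of $\mathcal R(Z)$. The
territories of the children are disjoint from each other and from the shell. The pairs
$(\Theta_{ZZ'},S_{i-1}(Z'))$ are therefore independent over the children. They have their
Palm laws, which do not depend on $\sigma_Z$ by the flip symmetry. We make two changes to
$S_i(Z)$.

First, replace $S_{i-1}(Z')$ by $\bar S_{i-1}(Z')$. This changes nothing if $i=1$. For
$i\geq2$ it costs $o(1)b_i(Z)$ in $L^1$, by $|\Theta|\leq1$, the induction hypothesis and
\eqref{eq:b1}.

Second, restore the vertices of the shell that were discarded because of a conflict, each
with an independent variable $\Theta_{ZZ'}$ drawn from its Palm law. By the Mecke formula,
(G2) and \eqref{eq:b2}, this also costs $o(1)b_i(Z)$.

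The result is $\sum_{Z'}\Theta_{ZZ'}\bar S_{i-1}(Z')$, summed over an independently marked
Poisson process on $\mathcal R(Z)$. By \eqref{eq:w} its mean is $\bar S_i(Z)$. By
\eqref{eq:b2} its variance is at most
\[
\lambda\int_{\mathcal R(Z)}\bar S_{i-1}(Z')^2\dd Z'\leq C\lambda^{-\xi}b_i(Z)^2 .
\]
This proves \eqref{eq:fluct}. Finally, \eqref{eq:mean} gives
$\sum_{i=1}^kb_i(Y)\leq C\bar S$, which completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{abbe-sbm}
E.~Abbe, \emph{Community detection and stochastic block models: recent developments},
Journal of Machine Learning Research \textbf{18}(177) (2018), 1--86.

\bibitem{abs}
E.~Abbe, F.~Baccelli and A.~Sankararaman,
\emph{Community detection on Euclidean random graphs},
Information and Inference \textbf{10} (2021), 109--160. arXiv:1706.09942.

\bibitem{ab}
E.~Abbe and E.~Boix-Adserà,
\emph{An information-percolation bound for spin synchronization on general graphs},
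Annals of Applied Probability \textbf{30} (2020). arXiv:1806.03227.

\bibitem{agh}
R.~Arratia, S.~Garibaldi and A.~W.~Hales,
\emph{The van den Berg--Kesten--Reimer operator and inequality for infinite spaces},
Bernoulli \textbf{24} (2018), 433--448.

\bibitem{blr}
R.~Bernard and R.~Lachièze-Rey,
\emph{Distinguishability and community recovery in the weight-dependent random connection
model}, 2026. arXiv:2611.37625.

\bibitem{dklp}
E.~Dennis, A.~Kitaev, A.~Landahl and J.~Preskill, \emph{Topological quantum memory},
Journal of Mathematical Physics \textbf{43} (2002), 4452--4505.

\bibitem{dam}
Y.~Deshpande, E.~Abbe and A.~Montanari,
\emph{Asymptotic mutual information for the balanced binary stochastic block model},
Information and Inference \textbf{6} (2017), 125--170.

\bibitem{ekps}
W.~Evans, C.~Kenyon, Y.~Peres and L.~J.~Schulman,
\emph{Broadcasting on trees and the Ising model},
Annals of Applied Probability \textbf{10} (2000), 410--433.

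\bibitem{gracar2019}
P.~Gracar, A.~Grauer, L.~Lüchtrath and P.~Mörters,
\emph{The age-dependent random connection model},
Queueing Systems \textbf{93} (2019), 309--331. arXiv:1810.03429.

\bibitem{gl}
P.~Gracar and B.~Lees, \emph{Rainbow percolation}, 2026. arXiv:2608.12954.

\bibitem{glm}
P.~Gracar, L.~Lüchtrath and P.~Mörters,
\emph{Percolation phase transition in weight-dependent random connection models},
Advances in Applied Probability \textbf{53} (2021), 1090--1114. arXiv:2003.04040.

\bibitem{gulikers}
L.~Gulikers, M.~Lelarge and L.~Massoulié,
\emph{An impossibility result for reconstruction in the degree-corrected stochastic block
model}, Annals of Applied Probability \textbf{28} (2018), 3002--3027.

\bibitem{jm}
E.~Jacob and P.~Mörters, \emph{Robustness of scale-free spatial networks},
Annals of Probability \textbf{45} (2017), 1680--1722.

\bibitem{pw}
Y.~Polyanskiy and Y.~Wu,
\emph{Application of information-percolation method to reconstruction problems on graphs}.
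arXiv:1806.04195.

\bibitem{timar}
Á.~Timár, \emph{Boundary-connectivity via graph theory},
Proceedings of the American Mathematical Society \textbf{141} (2013), 475--480.
arXiv:0711.1713.
\end{thebibliography}
\end{document}
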